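# No Closed Form Matches the LASSO: The Depth of Elementary Estimators for High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether sparse linear regression can be solved in closed form under the design conditions that suffice for the LASSO. Closed-form estimators with comparable rates are known under stronger conditions, such as diagonal dominance. We prove that some such strengthening is unavoidable. Our lower bounds use no complexity assumption. They apply to every formula built from matrix products, inverses, spectral functions, order statistics and arbitrary entrywise maps, and to every polynomial-size circuit that treats the covariates symmetrically. Under the restricted eigenvalue condition, with noiseless data and a $k$-sparse vector of zeros and ones, all formulas of depth $k^{1/4-\delta}$ can be essentially as inaccurate as the zero estimator. Under the compatibility condition with constant $\gamma$, the bound rises to $(k/\gamma)^{1/3-\delta}$. This exponent is sharp, and is attained by iterating ridge regression.

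## 1. Introduction

Our subject is the estimation of a regression vector $\theta^*\in\mathbb R^p$ with at most $k$ non-zero entries from $n$ observations. The benchmark is the LASSO (Tibshirani, 1996). Its $\ell_2$ error is of order $\sigma\sqrt{k\log p/n}$ under the restricted eigenvalue condition (Bickel et al., 2009; Negahban et al., 2012), and the corresponding $\ell_1$ rate holds under the weaker compatibility condition (van de Geer & Bühlmann, 2009). It is computed by iterative methods.

Yang et al. (2014) asked whether a closed-form estimator can achieve such rates. Their Elem-OLS estimator thresholds the sample covariance, inverts it, applies the inverse to $X^\top y/n$, and thresholds again. It attains the LASSO rate, up to a term involving $\|\theta^*\|_1$, when the covariance is diagonally dominant. They noted that this condition may be stronger than the restricted eigenvalue condition, and left its relaxation open. This leads to the question of the present paper:

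> Is there any closed-form estimator that works whenever the standard theory says that the LASSO does? If not, how deeply nested must a formula be?

Earlier negative results do not settle this. Some concern a particular shallow method, such as marginal regression (Genovese et al., 2012) or a ReLU network with one hidden layer (Bamberger et al., 2023). Lower bounds for first-order methods (Celentano et al., 2020) do not allow a matrix inverse, the main operation of a closed form. Other results concern the price of ill-conditioning (Zhang et al., 2014; Kelner et al., 2021; Lin et al., 2026), whereas we need instances on which the LASSO is accurate.

We answer the first question in the negative, for all formulas at once. For the second, we determine the exponent under the compatibility condition: depth $(k/\gamma)^{1/3-\delta}$ is insufficient, and $O((k/\gamma)^{1/3}\log p)$ ridge regressions suffice. In the worst case, therefore, covariance thresholding, spectral methods, higher-order arrays and unlimited symmetric preprocessing of the design give no polynomial advantage over reweighted ridge regression.

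Our hard designs are long chains. A group of symmetries forces any formula to learn the chain a few links at a time. This part of the argument follows lower bounds for graph refinement (Cai et al., 1992; Fürer, 2001), in particular the treatment of matrix algebra by Lichter et al. (2019). The main work is to make such a chain statistically well conditioned. We do so by encoding each link through restrictions of a multivariate polynomial. The idea comes from the sum-check protocol (Lund et al., 1992), whose descendants Kalai et al. (2016) used to prove conditional hardness of approximate linear programming. The sharp exponent comes from an inclusion–exclusion functional that is conserved along the chain to very high accuracy.

## 2. Setup

We work with the model $y=X\theta^*+w$, where $X\in\mathbb R^{n\times p}$ and the support $S$ of $\theta^*$ has size at most $k$. Write
$$G=X^\top X/n,\qquad g=X^\top y/n .$$
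The data are *noiseless* if $w=0$, so that $g=G\theta^*$.

### 2.1. Conditions for the LASSO

For $S'\subseteq[p]$, let $\mathbb C(S')=\{v:\|v_{S'^c}\|_1\le3\|v_{S'}\|_1\}$. We use the following standard conditions.

**(C1)** The columns are normalized: $G_{jj}\le1$ for all $j$.

**(C-RE)** $v^\top Gv\ge\gamma\|v\|_2^2$ for all $v\in\mathbb C(S')$ and all $|S'|\le k$.

**(C-Comp)** $v^\top Gv\ge\gamma\|v_S\|_1^2/|S|$ for all $v\in\mathbb C(S)$.

Condition (C-RE) implies (C-Comp). For any penalty $\lambda>0$ with $\lambda\ge2\|X^\top w/n\|_\infty$, the LASSO has $\ell_1$ error at most $12k\lambda/\gamma$ under (C-Comp), and $\ell_2$ error at most $3\sqrt k\lambda/\gamma$ under (C-RE). On noiseless data it recovers $\theta^*$ as $\lambda\to0$.

### 2.2. Closed-Form Estimators

Since we are proving lower bounds, we define formulas generously. An *array of order $j$* is a function $[p]^j\to\mathbb R$. A *formula of order $c$* uses arrays of order at most $c$. Its inputs are:

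- the vector $g$;
- any scalars, including tuning parameters that depend on $\theta^*$;
- any array-valued function of $G$ that commutes with relabeling the covariates, however costly it is to compute.

It may apply the following operations any number of times.

**(O1) Entrywise maps.** Form $F(i_1,\dots,i_j)=\phi(F_1(\cdot),F_2(\cdot),\dots)$, where $\phi$ is arbitrary and each $F_l$ is evaluated at some list of the indices $i_1,\dots,i_j$.

**(O2) Aggregation.** Form $F'(\bar\imath)$ by applying an arbitrary function to the multiset of values $F(\bar\imath,\bar\jmath)$, as the tuple $\bar\jmath$ varies. This includes sums, norms and order statistics.

**(O3) Linear algebra.** View arrays of order $2j$ as $p^j\times p^j$ matrices, and take any element of the algebra generated by them, their transposes and the identity. This includes products of any length, inverses, pseudo-inverses and spectral functions of symmetric matrices.

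Inputs have depth zero, and the result of an operation is one level deeper than its deepest argument. The output is an array $\widehat\theta$ of order one. A closed-form estimator, in the usual sense, has constant order and constant depth.

**Example 1.** *Thresholded marginal regression, thresholded ridge regression and Elem-OLS have constant depth. So does a least squares refit on the coordinates that pass a threshold. Each iteration of proximal gradient descent or reweighted least squares adds constant depth.*

The definition does not hinge on this particular list of operations. Consider a circuit with input gates $G_{ij}$ and $g_i$, and output gates $\widehat\theta_i$. Each non-input gate applies an arbitrary function to the multiset of (wire label, value) pairs entering it. Following Anderson & Dawar (2017), call the circuit *symmetric* if the permutations of $[p]$ act on it by automorphisms that relabel the inputs and outputs accordingly.

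**Proposition 1.** *Fix $c\ge2$ and let $p$ be large. A symmetric circuit of depth $L$ with at most $p^c$ gates is computed by a formula of order $2c$ and depth $3L+1$.*

### 2.3. Outline

Section 3 states the lower bounds and constructs the hard designs. Section 4 gives the matching estimator. Proofs are in the appendix.

## 3. The Limits of Elementary Estimators

### 3.1. Error Bounds

Fix an order $c\ge2$ and $0<\delta<1/4$. The letter $C$ denotes constants that depend only on $c$ and $\delta$, and $o(\cdot)$ refers to $k\to\infty$.

**Theorem 1.** *For every large $k$ there are $p\le k^C$, a positive semidefinite matrix $G$ satisfying (C1) and (C-RE) with $\gamma=1/5$, and $\theta^*\in\{0,1\}^p$ with $k/2\le|S|\le k$, for which the following holds. On noiseless data, every formula of order $c$ and depth at most $k^{1/4-\delta}$ satisfies*
$$\|\widehat\theta-\theta^*\|_2\ge0.99\|\theta^*\|_2,\qquad\|\widehat\theta-\theta^*\|_1\ge0.99\|\theta^*\|_1.\tag{1}$$

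**Theorem 2.** *For every large $k$ and every $\gamma\in[k^{-2},1/5]$, there are $p\le k^C$, a positive semidefinite matrix $G$, and $\theta^*\in\{0,1\}^p$ with $k/2\le|S|\le k$, such that (C1) and (C-Comp) hold with constant $\gamma$. On noiseless data, every formula of order $c$ and depth at most $(k/\gamma)^{1/3-\delta}$ satisfies (1).*

In each theorem a single instance defeats all formulas. The non-zero coefficients are equal, so the failure is not caused by weak coordinates hidden behind strong ones. By Proposition 1, the same depth exponents hold for symmetric circuits of any fixed polynomial size.

The sample size can be any $n\ge\operatorname{rank}G$. The matrix $G$ is singular, since otherwise least squares would succeed, so $n<p$ is allowed. Formulas that refer to individual observations are also covered. Indeed, for $n=p$ and $X=\sqrt n\,G^{1/2}$, the matrix $X$ is an input array and $y=\sqrt n\,(G^{1/2})^+g$ has depth two.

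The law of large numbers transfers the result to the Gaussian ensemble.

**Corollary 1.** *Take $G$ and $\theta^*$ from Theorem 1. Draw the rows of $X$ independently from $N(0,G)$, and the noise from $N(0,\sigma^2)$. Let $\widehat\theta$ be a fixed function of $(X^\top X/n,X^\top y/n)$, given by a formula as in Theorem 1 and continuous at $(G,G\theta^*)$. Then, as $n\to\infty$, $\widehat\theta$ converges almost surely to a vector satisfying (1).*

We note the limits of these statements. Procedures that break ties by covariate index, or with random numbers, are not formulas in our sense. A comparable bound for all polynomial-size Boolean circuits would separate NC from P. Noise also breaks ties, which is why Corollary 1 assumes continuity.

### 3.2. The Chain Design

The construction has constant parameters $m\ge2$ and $d\ge1$, to be chosen in terms of $\delta$. It also has growing parameters $T$ and $Z$ with $TZ\le k$. Set $r=4c(d+2)$ and $N=r^{m+1}$. Let $q$ be a prime in $[k^{C_*},2k^{C_*}]$, where $C_*$ is a sufficiently large constant.

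**Polynomials.** Let $V$ be the $N$-dimensional space of polynomials in $\mathbb F_q[Y,W_1,\dots,W_m]$ of degree less than $r$ in each variable. The values on the grid $\{0,\dots,r-1\}^{m+1}$ are coordinates on $V$.

A *move at the grid point $u$* is an invertible map $P\mapsto P+P(u)\chi$, where $\chi\in V$. The identity, scaling a coordinate, and adding a multiple of one coordinate to another are all moves. By Gaussian elimination, every element of $GL(V)$ is a product of exactly $2N^2$ moves.

**Times.** Divide the times $1,2,\dots$ into *epochs* of length $2m$, and group these into *blocks* of $2N^2$ epochs. For each block $b$, draw $\Gamma_b\in GL(V)$ independently and uniformly. Factor it into moves by a fixed rule, one move per epoch. Each move is applied between the $m$-th and $(m+1)$-th times of its epoch.

Let $R_t$ be the composition of all moves applied before time $t$. Let $u(t)=(u_0,\dots,u_m)$ be the grid point of the move in the epoch of $t$. We use only the times $t\le T$. A *window* is a set of $m$ consecutive times.

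**Sites.** There are $Z$ *sites* at each time. Each site $\alpha$ has an independent uniform seed $\xi_\alpha\in\mathbb F_q$. If $\alpha$ has time $t$, it carries the substitution
$$W_i\leftarrow u_i+(Y-u_0)(Y-\xi_\alpha)^d,\tag{2}$$
where $u=u(t)$ and $i\in[m]$ is congruent to $t$ modulo $m$.

A *clique* $J$ is a non-empty set of sites with distinct times in one window. Its substitutions concern distinct variables, and $P|_J$ denotes the result of making all of them. Define
$$V_J=\{s\in V:(R_ts)|_J=0\},\tag{3}$$
where $t$ is any time in any window containing the times of $J$.

This does not depend on $t$. If a move is applied inside a window, then the whole window lies in the epoch of that move. Its grid point $u$ then satisfies every substitution of $J$. Hence $P|_J=0$ implies $P(u)=0$, so that both the move and its inverse fix $P$.

It follows that $V_J\subseteq V_{J'}$ whenever $J\subseteq J'$. We write $V_\alpha$ for $V_{\{\alpha\}}$.

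**Equations.** Consider real vectors $v=(v_\alpha)$, where $v_\alpha$ is indexed by the cosets in $V/V_\alpha$. For $\alpha\in J$, let $v_{\alpha\to J}$ be the marginal of $v_\alpha$ on $V/V_J$, obtained by summing entries within each coset of $V_J$. Put
$$\rho_J^2=\sum_{\{\alpha,\beta\}\subseteq J}\|v_{\alpha\to J}-v_{\beta\to J}\|_2^2+\mathbf 1[\text{all times in }J\text{ are}\le m]\sum_{\alpha\in J}\|v_{\alpha\to J}\|_2^2,$$
and let $A$ be a matrix with
$$\|Av\|_2^2=\sum_JZ^{1-|J|}\rho_J^2.\tag{4}$$
The cliques through a given site have at most $4^m$ possible sets of times, with $Z^{|J|-1}$ cliques for each. So each column of $A$ has squared norm at most $C_0=m4^m$.

Let $S_0$ consist of the zero coset at every site. Informally, a coset is a partial view of an unknown polynomial. The equations say that overlapping views agree, and only the first $m$ times are observed directly.

**Copies.** Finally, make $M=\lfloor k/(TZ)\rfloor$ copies of every coordinate. These are the $p$ covariates, and $p\le kq^N\le k^C$. For $v\in\mathbb R^p$, let $\bar v$ be the average over copies, and let $v^\perp=v-\bar v\otimes\mathbf 1$. Define $G$ by
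$$v^\top Gv=\tfrac12\|v^\perp\|_2^2+\frac{M^2}{2C_0}\|A\bar v\|_2^2.\tag{5}$$
Then (C1) holds. Let $\theta^*$ be the indicator of all copies of $S_0$. Its support has size $TZM\in[k/2,k]$.

For large $k$, the random choices can be fixed so that the following three propositions hold. The first says that formulas advance slowly along the chain.

**Proposition 2.** *On noiseless data, the output of a formula of order $c$ and depth $L$ is constant on each copy of each site whose time exceeds $m+CL\log p$.*

The other two say that the chain is nevertheless well conditioned.

**Proposition 3.** *If $m=2$, $d\ge2$ and $Z\ge T$, then for all $v$,*
$$\|v\|_2\le2T\|Av\|_2+CZ^{-1+3/(d-1)}\|v\|_1.$$

**Proposition 4.** *For all $v$,*
$$\|v_{S_0}\|_1\le CT\sqrt{TZ}\,\|Av\|_2+C\,(TZ^{1-m}+Z^{-1})\|v\|_1.$$

The factor $Z^{1-m}$ is what gives the sharp exponent. A direct comparison of consecutive times would give $T/Z$ in place of $TZ^{1-m}$, and so would require more than $T$ sites per time. Proposition 4 needs only $T^\delta$.

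## 4. The Iterated Ridge Estimator

We now match Theorem 2 on noiseless data. The method adapts the width reduction technique of Christiano et al. (2011), and we do not claim the technique as new. Related cube-root bounds appear in Ene & Vladu (2019), Carmon et al. (2020) and Jambulapati et al. (2022). Kümmerle et al. (2021) analyze classical reweighting for sparse recovery.

Fix $0<\epsilon\le1/8$, and set $\kappa=\epsilon^{-1}(k/\gamma)^{1/3}$ and $\mu=\kappa^{-3}$. Let $D=G^{1/2}$ and $b=D^+g=D\theta^*$. For a probability vector $\omega\in\mathbb R^p$, define
$$H=D\operatorname{diag}(\omega)D+\mu I,\qquad E=b^\top H^{-1}b,\qquad\zeta=DH^{-1}b,\qquad z_j=|\zeta_j|/\sqrt E.$$
The corresponding weighted ridge estimate is $\operatorname{diag}(\omega)\zeta$. Starting from uniform $\omega$, repeat the following:

- If $\max_jz_j\le\kappa$, multiply each $\omega_j$ by $1+\epsilon z_j/\kappa$.
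- Otherwise, add total mass $\mu$ to $\omega$, divided equally among $\{j:z_j>\kappa\}$.

Renormalize $\omega$ after each step, and return the estimate from the iterate with the smallest $E$. Each iteration is a formula of order three and constant depth.

### 4.1. Error Bounds

**Theorem 3.** *Suppose that (C1) and (C-Comp) hold with $\gamma\le1$, that $\theta^*\ne0$, and that the data are noiseless. After $O(\epsilon^{-2}\kappa\log(p\kappa))$ iterations,*
$$\|\widehat\theta-\theta^*\|_1\le6\epsilon\|\theta^*\|_1.$$

**Corollary 2.** *Let $c\ge3$, let $k$ be large, and let $\gamma\in[k^{-2},1/5]$. Consider noiseless instances satisfying (C1) and (C-Comp) with $p\le k^C$, where $C$ is as in Theorem 2. The least depth at which formulas of order $c$ can guarantee $\|\widehat\theta-\theta^*\|_1\le\frac12\|\theta^*\|_1$ lies between $(k/\gamma)^{1/3-\delta}$ and $O((k/\gamma)^{1/3}\log k)$.*

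Under (C-RE) with $\gamma=1/5$, Theorems 1 and 3 place the corresponding exponent between $1/4$ and $1/3$. We do not know its exact value.

## Appendix

### A. Proof of Theorems 1 and 2

By (5), every $v\in\mathbb R^p$ satisfies
$$\|v^\perp\|_2+\frac{M}{\sqrt{C_0}}\|A\bar v\|_2\le2\sqrt{v^\top Gv}.\tag{6}$$
Also, $\|\bar v\|_1\le\|v\|_1/M$.

**The restricted eigenvalue condition.** For Theorem 1, take
$$m=2,\qquad d>1+3/\delta,\qquad T=\lfloor k^{1/4-\delta/2}\rfloor,\qquad Z=\lceil k^{1/4}\rceil.$$
Then $M/T^2\to\infty$ and $Z^{-1+3/(d-1)}\sqrt{TZ}\to0$. Proposition 3 gives
$$\|v\|_2\le\|v^\perp\|_2+\sqrt M\|\bar v\|_2\le\|v^\perp\|_2+2T\sqrt M\|A\bar v\|_2+o(k^{-1/2})\|v\|_1.$$
For large $k$ we have $2T\sqrt M\le M/\sqrt{C_0}$, so (6) bounds the first two terms on the right. On each cone in (C-RE) we have $\|v\|_1\le4\sqrt k\|v\|_2$. Hence $v^\top Gv\ge(1/4-o(1))\|v\|_2^2$ there, which gives $\gamma=1/5$.

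**The compatibility condition.** For Theorem 2, take
$$d=1,\qquad m>1+1/\delta,\qquad T=\lfloor(k/\gamma)^{1/3-\delta/2}\rfloor,\qquad Z=\lceil T^\delta\rceil.$$
Then $TZ=o((k/\gamma)^{1/3})$, which is $o(k)$ because $\gamma\ge k^{-2}$. Also $T^3Z=o(k/\gamma)$, so $M/(\gamma T^2)\to\infty$. Since $TZ^{1-m}\to0$, Proposition 4 gives
$$\|v_S\|_1\le\sqrt{|S|}\,\|v^\perp\|_2+M\|\bar v_{S_0}\|_1\le\sqrt{|S|}\left(\|v^\perp\|_2+CT\sqrt M\|A\bar v\|_2\right)+o(1)\|v\|_1.$$
For large $k$ we have $CT\sqrt M\le M/\sqrt{5\gamma C_0}$. As $5\gamma\le1$, (6) yields
$$\|v_S\|_1\le\sqrt{\frac{4|S|\,v^\top Gv}{5\gamma}}+o(1)\|v\|_1.$$
On $\mathbb C(S)$ we have $\|v\|_1\le4\|v_S\|_1$, and (C-Comp) follows.

**The error.** In both cases the permitted depth satisfies $L\log p=o(T)$. By Proposition 2, $\widehat\theta$ is constant on a $1-o(1)$ fraction of the $|S|$ copies of sites. Each such copy has at least $q$ coordinates, and $\theta^*$ equals one on exactly one of them. The copy therefore contributes at least $1$ to the $\ell_1$ error, and at least $1-1/q$ to the squared $\ell_2$ error. This proves (1). ∎

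### B. Useful Lemmas

Lemmas 1 and 2 hold with probability $1-o(1)$ over the construction. With probability $1-o(1)$ the seeds are also distinct. We fix an outcome with all three properties.

**Lemma 1** (distant sites are independent). *Let $\ell=8mN^2$. Take a time $t_0$ and at most $2c$ sites, none with time in $(t_0,t_0+\ell]$. Call a site early if its time is at most $t_0$, and late otherwise. For every $s\in V$ there is $s'\in V$ such that $s'\in V_\alpha$ for all early $\alpha$, and $s'-s\in V_\alpha$ for all late $\alpha$.*

*Proof.* Let $V_e$ and $V_l$ be the intersections of the $V_\alpha$ over the early and the late sites. It suffices to show that $V_e+V_l=V$. We may assume that sites of both kinds are present.

After one substitution (2), a polynomial has degree less than $r(d+2)$ in $Y$, and degree less than $r$ in each of $m-1$ other variables. So $V_\alpha$ has codimension at most $(d+2)r^m$. By the choice of $r$, the codimensions of $V_e$ and $V_l$ sum to at most $N/2$.

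The interval $(t_0,t_0+\ell]$ contains a whole block $b$. Condition on the seeds and on all block maps other than $\Gamma_b$. Then $V_e$ is fixed. For late $t$ we have $R_t=R'_t\Gamma_bR''$, where $R'_t$ and $R''$ are fixed and $R''$ does not depend on $t$. So $V_l$ is a uniformly random subspace of its dimension.

The annihilators of $V_e$ and $V_l$ therefore share a non-zero vector with probability at most $q^{N/2}q^{-N}$. If they share none, then $V_e+V_l=V$. A union bound over at most $(k+1)^{2c+1}$ choices completes the proof. ∎

**Lemma 2** (few sites matter). *Let $I$ be a window, $\alpha$ a site in $I$, and $s\in V$. There is a set $\mathcal E$ of at most $C$ sites with the following property. For cliques $J\ni\alpha$ in $I$, whether $s\in V_J$ depends only on $J\cap\mathcal E$.*

*Proof.* We first show that the following holds with probability $1-o(1)$.

(∗) *Suppose that cliques $J_1,\dots,J_N$ properly contain a clique $J_0$, and the sets $J_l\setminus J_0$ are pairwise disjoint. If $P\in V$ has $P|_{J_l}=0$ for all $l\ge1$, then $P|_{J_0}=0$.*

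Fix such cliques. Condition on the block maps and the seeds of $J_0$, and reveal the seeds of $J_l\setminus J_0$ for $l=1,\dots,N$ in turn. Before step $l$, consider the space of $P\in V$ that vanish on $J_1,\dots,J_{l-1}$. If all its members vanish on $J_0$, we are done. Otherwise choose a member $P$ with $P|_{J_0}\ne0$.

When its seed is treated as a new indeterminate, the substitution (2) is injective on polynomials, because its right side has positive degree in that indeterminate. So $P|_{J_l}$ has a coefficient that is a non-zero polynomial of degree at most $mrd$ in the new seeds. By the Schwartz–Zippel lemma, $P|_{J_l}\ne0$ except with probability $mrd/q$. In that event the dimension of the space drops, and after $N$ drops the space is zero. A union bound over at most $(k+1)^{m(N+1)}$ configurations proves (∗).

Now let $\mathcal F$ be the family of minimal cliques $J\ni\alpha$ in $I$ with $s\in V_J$. Suppose that $N$ members of $\mathcal F$ form a sunflower, meaning that all their pairwise intersections equal one set $J_0$. Then $J_0$ contains $\alpha$ and is a proper subset of each of them. Applying (∗) to $R_ts$, for any $t\in I$, gives $s\in V_{J_0}$. This contradicts minimality.

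By Erdős & Rado (1960), more than $j!(N-1)^j$ sets of size $j$ always contain a sunflower with $N$ members. Hence $|\mathcal F|\le C$. Let $\mathcal E$ be the union of the members of $\mathcal F$. The lemma follows, since $s\in V_J$ exactly when $J$ contains a member of $\mathcal F$. ∎

The next lemma adapts the proof by Kalev & Ta-Shma (2022), building on Guruswami et al. (2009), that multiplicity codes are lossless expanders.

**Lemma 3** (few collisions). *Let $m=2$ and $d\ge2$. There is $\eta$ with $Z^{-1}\le\eta\le CZ^{-1+3/(d-1)}$ such that the following holds. Fix a site $\alpha$, and let $\beta$ be a uniform site at a given adjacent time. Any set $\mathcal K$ of at most $Z^3$ cosets of $V_\alpha$ has, in expectation, at least $(1-\eta)|\mathcal K|$ distinct images in $V/V_{\{\alpha,\beta\}}$.*

*Proof.* Let $n_0=r(d+3)$. Choose a positive integer $\Delta\le CZ^{3/(d-1)}$ with $\binom{\Delta+d}{d}>Z^3n_0\Delta$. Note that $q>\max(n_0,\Delta)$.

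*Claim.* Every non-empty set of at most $Z^3$ polynomials in $\mathbb F_q[Y]$ of degree less than $n_0$ has a member $f$ with the following property. For all but $n_0\Delta$ values of $\xi$, no other member is congruent to $f$ modulo $(Y-\xi)^d$.

To prove the claim, look for $Q(y_0,\dots,y_{d-1})$ of total degree at most $\Delta$ with $Q(f,f',\dots,f^{(d-1)})=0$ for all members $f$. This imposes at most $Z^3n_0\Delta$ linear conditions, so a non-zero $Q$ exists. Take one of least degree. It is not constant, so let $y_j$ be the last variable appearing in it.

The derivative $\partial_jQ$ is non-zero and has smaller degree. Hence $\Lambda=(\partial_jQ)(f,\dots,f^{(d-1)})$ is non-zero for some member $f$. It has at most $n_0\Delta$ roots.

Suppose that $\Lambda(\xi)\ne0$ and that $f+e$ is another member, where $e$ vanishes at $\xi$ to order exactly $o\ge d$. Since $o<q$, each $e^{(l)}$ with $l\le j$ vanishes to order exactly $o-l\ge1$. Expanding $Q$ around the derivatives of $f$ gives
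$$0=\Lambda\,e^{(j)}+(\text{terms vanishing at }\xi\text{ to order greater than }o-j).$$
This is impossible, which proves the claim.

Cosets of $V_\alpha$ correspond bijectively to restricted polynomials $f(Y,W_i)=(R_ts)|_{\{\alpha\}}$, where $t$ is the time of $\alpha$. With $u$ the grid point at the time of $\beta$, write
$$f\big(Y,\,u_i+(Y-u_0)W\big)=\sum_{j<r}f_j(Y)W^j.$$
The tuple $(f_j)$ determines $f$, and $\deg f_j<n_0$. The image in $V/V_{\{\alpha,\beta\}}$ corresponds to $\sum_jf_j(Y)(Y-\xi_\beta)^{dj}$. So if two tuples have the same image, their first differing components are congruent modulo $(Y-\xi_\beta)^d$.

Use the claim to choose $f_0$ among the initial components in $\mathcal K$. Then use it to choose $f_1$ among the tuples that begin with $f_0$, and continue in this way. The resulting member of $\mathcal K$ shares its image with no other member, except for at most $rn_0\Delta$ seeds. Remove this member and apply induction on $|\mathcal K|$. As the seeds are distinct, the lemma holds with $\eta=rn_0\Delta/Z$. ∎

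### C. Proof of Proposition 1

We use the following case of Theorem 5.2A of Dixon & Mortimer (1996). For fixed $c$ and large $p$, a subgroup of index less than $\binom p{c+1}$ in the alternating group contains all even permutations that fix some set of at most $c$ points.

Each gate $\nu$ has an orbit of size at most $p^c$. So there is a tuple $\bar a_\nu$ of at most $c$ distinct indices such that every even permutation fixing $\bar a_\nu$ fixes $\nu$. For input and output gates we use their own indices. Define an array $F_\nu$ by letting $F_\nu(\pi\bar a_\nu)$ be the value of the gate $\pi\nu$, for even $\pi$, and letting it be zero on tuples with repeated entries. For an input gate this array has depth one. For an output gate it is $\widehat\theta$.

Let $\Pi$ be the group of even permutations fixing $\bar a_\nu$. It permutes the wires entering $\nu$. Take an orbit of these wires, represented by a wire from the gate $\nu'$. Let $\bar b$ list the entries of $\bar a_{\nu'}$ that lie outside $\bar a_\nu$. A uniform element of $\Pi$ sends the wire to a uniform member of its orbit. It also sends $\bar b$ to a uniform tuple of distinct indices outside $\bar a_\nu$.

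Thus, up to a constant multiplicity, the values entering $\pi\nu$ along the image of this orbit are the values of $F_{\nu'}$ as these free indices vary. One step (O1) marks the inadmissible tuples, and one step (O2) encodes the multiset injectively as a real number. A further step (O1) combines the orbits and applies the gate's function. All arrays have order at most $2c$. ∎

### D. Proof of Proposition 2

Let $s\in V$ act on the covariates by adding $s$ to each coset, while keeping its site and copy. This action commutes with taking marginals, so it preserves $G$. Call an array $F$ *$\tau$-blind* if
$$F(s\bar\imath)=F(\bar\imath)$$
for every tuple $\bar\imath$ and every $s$ that fixes those entries of $\bar\imath$ whose time is at most $\tau$. The property becomes weaker as $\tau$ increases.

**Inputs.** Scalars and the permitted functions of $G$ are $0$-blind. All the differences in (4) vanish at the indicator of $S_0$, and $(\theta^*)^\perp=0$. Hence $g=G\theta^*$ is supported on times at most $m$, and is $m$-blind.

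**Entrywise maps** preserve $\tau$-blindness, directly from the definition.

**Aggregation.** Let $F$ be $\tau$-blind of order at most $2c$. We show that an aggregate $F'$ is $(\tau+2c\ell)$-blind. Suppose that $s$ fixes the entries of $\bar\imath$ with time at most $\tau+2c\ell$.

The tuple $\bar\imath$ has fewer than $2c$ entries. So some interval $(t_0,t_0+\ell]\subseteq(\tau,\tau+2c\ell]$ contains none of their times. Fix the sites of the aggregated tuple $\bar\jmath$. Apply Lemma 1 to the sites of $\bar\imath$ together with those sites of $\bar\jmath$ whose time is at most $\tau$.

The resulting $s'$ satisfies $s'\bar\imath=s\bar\imath$, and it fixes every entry of $(\bar\imath,\bar\jmath)$ with time at most $\tau$. Therefore
$$F(s\bar\imath,s'\bar\jmath)=F(\bar\imath,\bar\jmath).$$
The map $\bar\jmath\mapsto s'\bar\jmath$ permutes the tuples with the given sites. Taking the union over all choices of sites shows that the multisets at $\bar\imath$ and at $s\bar\imath$ coincide.

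**Linear algebra.** As in Lichter et al. (2019), we reduce to products. The generated algebra has dimension at most $p^c$. The span of the words of length at most $l$ grows strictly with $l$ until it stabilizes, so words of length at most $p^c$ span the algebra.

Each such word is computed by $\lceil c\log_2p\rceil$ levels of matrix products. A product is an entrywise map of order at most $3c/2$ followed by an aggregation. Transposes and linear combinations preserve blindness, whatever the coefficients. So (O3) increases $\tau$ by at most $C\log p$.

The output is therefore $(m+CL\log p)$-blind. Since $V$ acts transitively on the cosets at each site, the proposition follows. ∎

### E. Proof of Proposition 3

Let $h(x)$ be the $\ell_2$ norm of the $Z^2$ entries of $x$ that are largest in magnitude. This is a norm, and $h(x)\le\|x\|_2\le\|x\|_1$. For sites $\alpha,\beta$ at adjacent times, put
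$$e_{\alpha\beta}=\left|h(v_{\alpha\to\{\alpha,\beta\}})-h(v_\alpha)\right|.$$
We first show, by an argument in the style of Berinde et al. (2008), that
$$\mathbb E_\beta\,e_{\alpha\beta}\le3\eta\|v_\alpha\|_1,\tag{7}$$
where $\beta$ is uniform at either adjacent time.

Sort the entries of $v_\alpha$ by decreasing magnitude, and cut them into batches of size $Z^3$. Call an entry *bad* if an earlier entry of its batch has the same image in $V/V_{\{\alpha,\beta\}}$, and *good* otherwise. By Lemma 3, the first $j$ entries of a batch contain at most $\eta j$ bad entries in expectation. Summation by parts then bounds the expected $\ell_1$ mass of all bad entries by $\eta\|v_\alpha\|_1$.

The good entries of a batch are mapped injectively, which preserves their $h$ norm. For each batch after the first, this norm is at most $Z^2/Z^3$ times the $\ell_1$ norm of the preceding batch. The whole first batch has norm $h(v_\alpha)$. By the triangle inequality, $e_{\alpha\beta}$ is at most twice the bad mass plus $\|v_\alpha\|_1/Z$. This proves (7).

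Let $\bar h_t$ be the average of $h(v_\alpha)$ over the sites at time $t$, with $\bar h_0=0$. For $\alpha$ at time $t\ge2$ and $\beta$ uniform at time $t-1$, set
$$a_\alpha=\mathbb E_\beta(e_{\alpha\beta}+e_{\beta\alpha}),\qquad b_\alpha=\mathbb E_\beta\,\rho_{\{\alpha,\beta\}}.$$
At time $1$, set $a_\alpha=0$ and $b_\alpha=\rho_{\{\alpha\}}=\|v_\alpha\|_2$. In all cases,
$$h(v_\alpha)\le\bar h_{t-1}+a_\alpha+b_\alpha.$$
By (7) we have $\|a\|_1\le6\eta\|v\|_1$. By (4) and Jensen's inequality we have $\|b\|_2\le\|Av\|_2$.

Averaging over $\alpha$ and iterating in $t$ gives $\bar h_t\le(\|a\|_1+\sqrt{TZ}\,\|b\|_2)/Z$. Since $Z\ge T$,
$$\Big(\sum_\alpha h(v_\alpha)^2\Big)^{1/2}\le\sqrt{TZ}\max_t\bar h_t+\|a\|_1+\|b\|_2\le12\eta\|v\|_1+2T\|Av\|_2.$$
Every entry not counted by $h$ has magnitude at most $\|v\|_1/Z^2$. Together these entries have $\ell_2$ norm at most $\|v\|_1/Z\le\eta\|v\|_1$. ∎

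### F. Proof of Proposition 4

For a clique $J$ and $\alpha\in J$, let
$$\psi_{\alpha,J}=v_{\alpha\to J}(0)=\sum_{a\in V/V_\alpha}v_\alpha(a)\,\mathbf 1[a\subseteq V_J].$$
Let $\psi_J$ be this quantity for the earliest site of $J$. Then $|\psi_{\alpha,J}-\psi_J|\le\rho_J$.

For an interval $I$ of at most $m$ times, let $\mathbf J$ consist of one independent uniform site at each time in $I$. Define
$$\Phi(I)=\mathbb E\sum_{\emptyset\ne J\subseteq\mathbf J}(-1)^{|J|+1}\psi_J,\qquad B_I=\mathbb E\sum_{\emptyset\ne J\subseteq\mathbf J}\rho_J.$$
By the Cauchy–Schwarz inequality, $B_I^2\le2^m\sum_JZ^{-|J|}\rho_J^2$, where $J$ ranges over the cliques in $I$. Each clique lies in at most $m$ windows, so (4) gives
$$\sum_{\text{windows }I}B_I\le C\sqrt{T/Z}\,\|Av\|_2.\tag{8}$$
Below, $v_t$ and $v_I$ denote the parts of $v$ at time $t$ and at the times in $I$.

**Step 1: $\Phi$ is nearly conserved.** Let $t$ be an endpoint of a window $I$, and let $\alpha$ be the site of $\mathbf J$ at time $t$. The difference $\Phi(I)-\Phi(I\setminus\{t\})$ consists of the terms with $J\ni\alpha$. Up to an error of at most $B_I$, it equals
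$$\mathbb E\sum_av_\alpha(a)\sum_{J:\ \alpha\in J\subseteq\mathbf J}(-1)^{|J|+1}\mathbf 1[a\subseteq V_J].$$

Fix $\alpha$ and $a$, and take $\mathcal E$ from Lemma 2 for a representative of $a$. If some other site of $\mathbf J$ lies outside $\mathcal E$, then adding or removing that site pairs off the terms of the inner sum, which is therefore zero. All $m-1$ other sites lie in $\mathcal E$ with probability at most $CZ^{1-m}$. Averaging over $\alpha$ gives
$$|\Phi(I)-\Phi(I\setminus\{t\})|\le B_I+CZ^{-m}\|v_t\|_1.$$

Consecutive windows share $m-1$ times, so two such steps lead from one window to the next. In the first window $|\psi_J|\le\rho_J$, and hence $|\Phi(I)|\le B_I$. Telescoping and using (8), we obtain for every window
$$|\Phi(I)|\le C\sqrt{T/Z}\,\|Av\|_2+CZ^{-m}\|v\|_1.\tag{9}$$

**Step 2: $\Phi$ controls the support.** Fix a window $I$, and let $e_I=B_I+Z^{-2}\|v_I\|_1$. In this step, sites and subsets of $\mathbf J$ are specified by their times.

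Let $\alpha\in J\subseteq\mathbf J$. Given $\alpha$ and a coset $a$, Lemma 2 shows that $\mathbf 1[a\subseteq V_J]$ differs from $\mathbf 1[a=0]$ only if another site of $J$ lies in $\mathcal E$. This has probability at most $C/Z$. Therefore
$$\mathbb E|\psi_J-v_\alpha(0)|\le Ce_I.$$
Taking $J=\mathbf J$ shows that $\mathbb E|v_\alpha(0)-v_\beta(0)|\le Ce_I$ for any two sites $\alpha,\beta$ of $\mathbf J$. Hence $\mathbb E|\psi_J-v_\beta(0)|\le Ce_I$ for all $J$ and $\beta$. The signs in the definition of $\Phi$ sum to one, so
$$|\Phi(I)-\mathbb Ev_\beta(0)|\le Ce_I.$$

Choose $\beta$ at a different time from $\alpha$. The two sites are independent, so Jensen's inequality gives
$$\mathbb E|v_\alpha(0)|\le|\mathbb Ev_\beta(0)|+\mathbb E|v_\alpha(0)-v_\beta(0)|\le|\Phi(I)|+Ce_I.$$
Multiply by $Z$, and sum over the times in $I$ and over all windows. This yields
$$\|v_{S_0}\|_1\le CZ\sum_I\big(|\Phi(I)|+e_I\big).$$
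Inserting (8) and (9) proves the proposition. ∎

### G. Proof of Theorem 3

The weights do not change when $\theta^*$ is rescaled, so assume that $\|\theta^*\|_1=1$. At any iterate, let $\theta=\operatorname{diag}(\omega)\zeta$. Direct calculation gives
$$E=\sum_j\omega_j\zeta_j^2+\mu\|H^{-1}b\|_2^2=\langle\theta^*,\zeta\rangle,\qquad b-D\theta=\mu H^{-1}b.$$
It follows that
$$\|\theta\|_1\le\sqrt E,\qquad\|D(\theta-\theta^*)\|_2^2\le\mu E,\qquad\sum_j\omega_jz_j\le1,\qquad\sum_j|\theta_j^*|z_j\ge\sqrt E.\tag{10}$$

Suppose that $\sqrt E>1+3\epsilon$ at all iterates of a run with $L_1$ steps of the first kind and $L_2$ of the second. We track two quantities. The first is $\log E$, which starts at most at $\log(1/\mu)$ and stays positive. The second is $\Psi=\sum_j|\theta^*_j|\log\omega_j$, which starts at $-\log p$ and stays non-positive. Increasing weights does not increase $E$. Dividing all weights by a factor $\nu\ge1$ multiplies $E$ by at most $\nu$.

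In a step of the first kind, the normalizing factor is at most $1+\epsilon/\kappa$, by (10). So $\log E$ rises by at most $\epsilon/\kappa$. Using $\log(1+x)\ge(1-\epsilon)x$ on $[0,\epsilon]$, we see that $\Psi$ rises by at least
$$\frac\epsilon\kappa\big[(1-\epsilon)(1+3\epsilon)-1\big]\ge\frac{\epsilon^2}\kappa.$$

In a step of the second kind, $\Psi$ falls by at most $\mu$. Before normalization, $H$ increases by a positive semidefinite matrix $K$ whose trace is at most $\mu$, by (C1). Thus $K\preceq H$, and
$$(H+K)^{-1}\preceq H^{-1}-\tfrac12H^{-1}KH^{-1}.$$
So $E$ is multiplied by at most $1-\mu\kappa^2/2$. After normalization, $\log E$ has fallen by at least $\mu\kappa^2/2-\mu\ge1/(4\kappa)$.

Summing these changes gives
$$L_2\le4\epsilon L_1+12\kappa\log\kappa,\qquad\epsilon^2L_1\le\kappa\log p+L_2/\kappa^2.$$
Since $\kappa^2\ge8/\epsilon$, these inequalities imply $L_1+L_2=O(\epsilon^{-2}\kappa\log(p\kappa))$. Any longer run therefore contains an iterate with $\sqrt E\le1+3\epsilon$, and so the returned iterate has this property.

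Let $v=\widehat\theta-\theta^*$. From $\|\widehat\theta\|_1\le1+3\epsilon$ we get $\|v_{S^c}\|_1\le\|v_S\|_1+3\epsilon$. If $v\notin\mathbb C(S)$, this gives $\|v\|_1\le6\epsilon$. If $v\in\mathbb C(S)$, then (C-Comp) and (10) give
$$\|v\|_1\le4\sqrt{k\mu E/\gamma}\le4\epsilon^{3/2}(1+3\epsilon)\le6\epsilon.\qquad∎$$
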